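# The slopes of homogeneous facets for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A *homogeneous* inequality for the Simple Plant Location Problem has one common coefficient on its assignment variables and another on its facility variables. We call the ratio of the second to the first its *slope*. It has been stated in the literature that the strongest such inequalities have integer slope. We show that this is not so, and determine which slopes occur. For non-trivial facets whose underlying graph has facility degrees at most $q\ge2$, they are exactly the rationals in $[1,q-1]$. For $q\ge3$, any finitely many of them can be obtained from a single graph. When $q$ and the number of slopes are fixed, the size of this graph is linear in the largest denominator, which is optimal up to a constant factor.

## 1. Introduction

In the *Simple Plant Location Problem* (SPLP), one opens some members of a set $I$ of facilities and sends each member of a set $J$ of clients to an open facility. Opening $i$ costs $f_i$, and serving $j$ from $i$ costs $c_{ij}$. The usual formulation, due to Balinski (1965), is

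$$\min\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i\tag{1}$$
$$\text{s.t.}\quad\sum_{i\in I}x_{ij}=1\qquad(j\in J)\tag{2}$$
$$x_{ij}\le y_i\qquad(i\in I,\ j\in J)\tag{3}$$
$$x_{ij},\,y_i\in\{0,1\}\qquad(i\in I,\ j\in J).\tag{4}$$

Galli, Letchford and Miller (2018) introduced the *homogeneous inequalities* (HIs). These are the valid inequalities

$$\alpha\sum_{\{i,j\}\in E}x_{ij}\ \le\ \beta\sum_{i\in I'}y_i+\gamma,\tag{5}$$

where $G=(I',J',E)$ is a connected bipartite graph with $I'\subseteq I$ and $J'\subseteq J$, the integers $\alpha,\beta>0$ are coprime, and $\gamma$ is an integer. We call $\beta/\alpha$ the *slope* of the HI.

Which slopes can a facet-defining HI have, and which can occur together on one graph? Proposition 1 of Galli et al. (2018) would imply that all such slopes are integers, but that proposition is incorrect. We prove that, for non-trivial facets with facility degrees at most $q\ge2$, the possible slopes are exactly the rationals in $[1,q-1]$. Thus degree two permits only slope 1, whereas degree three permits every rational between 1 and 2. For $q\ge3$, we also show that any finite collection of these slopes occurs on one graph, and that each slope occurs with every sufficiently large $\gamma$.

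Section 2 recalls earlier work. Section 3 gives a small counter-example and the necessary conditions. Section 4 presents a way of deriving facets from cosets of lattices, and Section 5 uses it to prove the main theorem. Section 6 lists some open questions. Two proofs are placed in appendices.

We write $m=|I|\ge2$ and $n=|J|$, and $P(m,n)$ is the convex hull of the solutions to (2)–(4). The two sums in (5) are abbreviated to $x(E)$ and $y(I')$, and we always assume $E\ne\emptyset$. A *root* of an inequality is a solution that satisfies it at equality. For $S\subseteq I'$, the set of clients adjacent to $S$ is $J(S)$. Unit vectors are denoted by $e_t$, the positive and negative parts of a vector $v$ by $v^+$ and $v^-$, and the sum of the components of a non-negative vector $p$ by $|p|$.

## 2. Literature review

### 2.1. Facets of the SPLP polytope

Cornuéjols and Thizy (1982) proved that the equations (2) describe the affine hull of $P(m,n)$. A facet is *trivial* if it is defined by one of $x_{ij}\ge0$, $x_{ij}\le y_i$ and $y_i\le1$. The simplest non-trivial facets come from the *3-cycle* inequalities, which are HIs with $\alpha=\beta=1$ and all degrees equal to two (Guignard, 1980).

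Cho et al. (1983a,b) characterised the facets with binary coefficients. Cánovas, Landete and Marín (2000, 2002) found further families, including the *grille* inequalities, which have binary $x$ coefficients and integer $y$ coefficients. More recently, Galli and Letchford (2021) gave an exact separation algorithm for an exponentially large family of facets.

### 2.2. Homogeneous inequalities

Let $\Phi_G(k)$ be the maximum of $x(E)$ over the solutions with $y(I')=k$, and let $\Delta_G(k)=\Phi_G(k)-\Phi_G(k-1)$. Galli et al. (2018) call an HI *strong* if it is not implied by other HIs on the same graph. Their Proposition 1 states that the strong HIs are the inequalities

$$x(E)\le\Delta_G(k)\,y(I')+\Phi_G(k)-k\Delta_G(k).\tag{6}$$

Their Proposition 6 states that valid inequalities, called *simple* HIs, are also obtained when $\Phi_G$ is replaced by the rounded-down value of the LP relaxation. They give several families of facet-defining HIs, all with integer slope. We know of no earlier example of a facet-defining HI with $\alpha>1$.

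### 2.3. Ideas from other areas

The function $\Phi_G$ gives the optimal values of a maximum coverage problem. Such functions need not be concave; see, for example, Har-Peled and Cheng (2021). The notion of rigidity in Section 4 is the facet condition for a corner polyhedron in the sense of Gomory (1969). The labels in Section 5 adapt the secret sharing scheme of Ito, Saito and Nishizeki (1989), in which each unauthorised set is defeated by a share that only its non-members hold.

## 3. Fractional slopes

### 3.1. A counter-example

Let $G$ have four facilities, with neighbourhoods $\{1,2,3\}$, $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$, and let $m\ge5$. The values of $\Phi_G$ at $k=0,1,2,3$ are $0,3,4,6$. For $k=2$, inequality (6) reads $x(E)\le y(I')+2$. It is violated by opening the last three facilities. The correct inequality is

$$2x(E)\le3y(I')+3.\tag{7}$$

In fact, (7) holds for the LP relaxation. For $j=1,2,3$, twice the contribution of client $j$ to $x(E)$ is at most one plus the $y$ variables of its two neighbours. For $j=4,5,6$, it is at most twice the $y$ variable of its only neighbour. Adding these bounds gives (7). Hence the rounded-down LP values are also $0,3,4,6$, and the simple HI with $k=2$ is invalid too.

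The proof of Proposition 1 in Galli et al. (2018) uses subadditivity of $\Phi_G$ where concavity is needed. The remedy is to replace $\Phi_G$ by its least concave majorant, whose slopes may be fractional. The graphs in their Theorems 1–3 have concave $\Phi_G$, so those theorems are not affected by this issue.

The inequality (7) does not define a facet. One might therefore still hope that fractional slopes are never needed, but we will see that they are.

### 3.2. Necessary conditions

**Proposition 1.** *If an HI defines a non-trivial facet of $P(m,n)$, then:*

1. *every facility in $I'$ has degree at least $1+\beta/\alpha$;*
2. *$\beta\ge\alpha$;*
3. *$|I'|\ge\alpha$ and $|J'|\ge\beta$.*

**Proof.** Since the facet is non-trivial, no equation $x_{ij}=0$ or $x_{ij}=y_i$ holds for all roots.

Take an edge $\{i,j\}$ and a root with $y_i=1$ and $x_{ij}=0$. Close $i$ and move its clients to the facility serving $j$. Then $y(I')$ falls by one, and $x(E)$ falls by at most the degree of $i$ minus one. Validity gives Point 1. It also shows that some pair in $I\times J'$ is not an edge, since otherwise $x(E)$ would not fall at all.

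Let $(i,j)$ be such a pair, and take a root with $x_{ij}=1$. Move $j$ to one of its neighbours, opening the neighbour if necessary. Then $x(E)$ rises by one and $y(I')$ by at most one, which gives Point 2.

Suppose that $y(I')$ were constant on the roots. This equation would be a combination of (2) and a non-zero multiple of the equation of the facet. So $x(E)$ would be a combination of the left-hand sides of (2). That is impossible, because $j$ has both a neighbour and a non-neighbour. Hence two roots differ in $y(I')$. By coprimality, they differ by at least $\alpha$ in $y(I')$ and by at least $\beta$ in $x(E)$. □

## 4. Facets from colour systems

In this section, we reduce the search for homogeneous facets to a question about vectors of minimum weight in a coset.

### 4.1. Rigid colour systems

**Definition 1.** A *colour system* of degree $q\ge2$ consists of:

- a finite set $T$ of *colours*;
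- a set $\mathcal A\subset\mathbb Z_+^T$ of *patterns*, each with component sum $q$, which includes the *loop* $qe_t$ for every $t\in T$;
- a coset $W\subseteq\mathbb Z^T$ of the lattice $L$ generated by $\mathcal A$.

Given a rational $\lambda\in(0,q)$, put $\theta=\lambda/q$ and define the *weight* of $v\in\mathbb Z^T$ as

$$\|v\|_\lambda=\theta|v^+|+(1-\theta)|v^-|.$$

Let $\omega$ be the minimum weight in $W$. The vectors of $W$ with this weight are the *leaders*.

**Definition 2.** The system is *rigid at $\lambda$* if the vectors $(v^+,v^-)$, where $v$ ranges over the leaders, span $\mathbb R^{2|T|}$.

Given a positive vector $p\in-W$, we construct a graph $G(p)$ as follows. There are $p_t$ clients of colour $t$, for each $t$. There is one facility for every set of $q$ clients whose vector of colour counts is a pattern, and it is adjacent to exactly those clients. Let $D=\max_t\sum_{a\in\mathcal A}a_t$.

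**Theorem 1.** *Suppose that the system is rigid at $\lambda$, and that $p\in-W$ satisfies $p_t\ge2qD$ for all $t$. Then $G(p)=(I',J',E)$ is connected, and*

$$x(E)\le\lambda\,y(I')+(1-\theta)|p|-\omega\tag{8}$$

*defines a non-trivial facet of $P(m,n)$ whenever $m>|I'|$ and $n\ge|J'|$.*

**Proof.** See Appendix A. □

Multiplying (8) by the denominator of $\lambda$ gives an HI of slope $\lambda$. The graph does not depend on $\lambda$, so a system that is rigid at several values yields several facets on one graph.

### 4.2. Two examples

Suppose first that there is one colour and that $p=wq+r$ with $0<r<q$. At $\lambda=r$, the leaders are $-r$ and $q-r$, so the system is rigid. Inequality (8) becomes $x(E)\le r\,y(I')+w(q-r)$. For large $p$, this recovers Theorem 2 of Galli et al. (2018).

Our second example has fractional slope. Let $q=3$, and let $T$ consist of the 81 matrices of order two over $\mathbb F_3$. The patterns are the loops and the incidence vectors of the lines $\{t,t+u,t-u\}$ whose direction $u$ has rank one.

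To describe $L$, consider a function $f:T\to\mathbb F_3$ that sums to zero on all such lines, and hence is affine on each of them.

- The four unit directions show that $f$ is a multilinear polynomial in the entries.
- The sums of two unit directions in one row or column show that no monomial contains two entries of one row or column.
- The all-ones direction then shows that the quadratic part of $f$ is a multiple of the determinant.

Conversely, affine functions and the determinant sum to zero on these lines. So $L$ is defined by the conditions $\sum_tv_t=0$, $\sum_tv_t\,t=0$ and $\sum_tv_t\det t=0$, all modulo 3. Let $W$ be obtained by changing the last right-hand side to 1.

Take $\lambda=3/2$, so that the weight is half the $\ell_1$ norm. The first two conditions exclude non-zero vectors of $\ell_1$ norm at most two. The determinant sums to $-\det u$ on a line with direction $u$. Hence $\omega=3/2$, and the leaders include the lines with $\det u=-1$ and the negatives of the lines with $\det u=1$.

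Each of these two families of lines spans $\mathbb R^T$. Indeed, suppose that a real function sums to zero on all lines with direction $u$. Then its Fourier coefficient vanishes at every linear form that annihilates $u$. But every linear form annihilates matrices of both non-zero determinants. To see this, make the form diagonal by row and column operations and consider the anti-diagonal matrices.

So the system is rigid. Here $D=19$, and we can take 114 clients of each colour, plus one for each colour on a line with $\det u=1$. Theorem 1 shows that

$$2x(E)\le3y(I')+9234$$

defines a facet, on a graph with 9237 clients.

## 5. Facets with prescribed slopes

### 5.1. The main results

**Theorem 2.** *For all integers $q\ge3$ and $R\ge1$, there is a constant $C$ with the following property. Take any $R$ rationals in $[1,q-1]$ with denominators at most $N$. Then there is a graph $G=(I',J',E)$, with at most $CN$ nodes and all facility degrees equal to $q$, that supports an HI of each of these slopes. Each of these HIs defines a non-trivial facet of $P(m,n)$ whenever $m>|I'|$ and $n\ge|J'|$.*

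By Proposition 1, the interval cannot be enlarged, and the order of growth in $N$ cannot be reduced.

**Corollary 1.** *Let $q\ge2$, and let $\alpha,\beta$ be coprime positive integers. Some $P(m,n)$ has a non-trivial facet of the form (5) with all facility degrees at most $q$ if and only if*

$$\alpha\le\beta\le(q-1)\alpha.$$

*If this holds and $q\ge3$, then $\gamma$ can be any integer that is at least $C'\alpha^2$, where $C'$ depends only on $q$.*

**Corollary 2.** *Let $\nu=\min\{m,n\}$ be sufficiently large. Among the HIs that define non-trivial facets of $P(m,n)$, the largest value of $\alpha$ is $\Theta(\nu)$. Those with all facility degrees equal to three have $\Theta(\nu^2)$ distinct slopes.*

When $\alpha>1$, these facets cannot be written with binary $x$ coefficients and integer $y$ coefficients, even with the help of (2). In particular, they are not defined by grille inequalities, by inequalities (6), or by the augmented HIs of Galli et al. (2018).

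The proofs occupy the rest of this section. The idea is that $q$ positive units have total weight $\lambda$, while one positive and one negative unit have total weight 1. We design a coset in which $\alpha$ groups of the first kind can be exchanged for $\beta$ groups of the second kind, and in which nothing lighter exists.

### 5.2. The construction

Until Subsection 5.5, we assume that $1\le\lambda_1<\dots<\lambda_R\le q/2$. We write $\lambda_r=\beta_r/\alpha_r$ in lowest terms, with $\alpha_r\le N$ and $N\ge3$. We also fix an integer $z\in[0,qN]$, whose only purpose is to adjust $\gamma$. For $s=0,\dots,R$, let

$$k_s=N+\sum_{r>s}\alpha_r,\qquad d_s=N+z+\sum_{r\le s}\beta_r.$$

Passing from $s-1$ to $s$ changes $\lambda_rk_s+d_s$ by $\alpha_s(\lambda_s-\lambda_r)$. Therefore

$$\lambda_rk_s+d_s\ \text{ is minimised at }s=r-1\text{ and }s=r.\tag{9}$$

We use three constants:

$$Q=q(R+2),\qquad M=4Q+2,\qquad\ell=40q(q-1)Q.$$

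Note that $N\le k_s,d_s\le QN$. For $h\in\mathbb Z_N$, put

$$k_{s,h}=\lfloor(h+1)k_s/N\rfloor-\lfloor hk_s/N\rfloor.$$

These numbers lie in $[1,Q]$ and sum to $k_s$. Any $l$ cyclically consecutive ones sum to at least $lk_s/N-1$. Define $d_{s,h}$ from $d_s$ in the same way.

*Regions and sites.* There are $N\ell$ *regions*, arranged in a cycle and indexed by $\mathbb Z_{N\ell}$. Distances are measured along this cycle. Each region consists of $(R+2)qM$ *sites*, and we identify a set of regions with the set of its sites.

The *links* are the arcs $\{j(q-1),\dots,(j+1)(q-1)\}$. Each has $q$ regions, and consecutive links share one region. The *cells* are the arcs $\{h\ell,\dots,(h+1)\ell-1\}$ for $h\in\mathbb Z_N$. A *window* is a cell or the union of two consecutive cells.

*Markers and territories.* A *state* is a pair $(s,o)$ with $s\in\{0,\dots,R\}$ and *offset* $o\in\{0,\ell/2\}$. In region $h\ell+o$, fix $R+1$ disjoint sets of $qM$ sites, one for each $s$. They are the *markers* of the states $(s,o)$ in cell $h$. Thus each cell contains one marker for each state, and these are pairwise disjoint.

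*Territory* $(o,h)$ consists of the regions between $h\ell+o$ and $(h+1)\ell+o$ that are at distance more than $q$ from both. The territories cover the cycle, and each overlaps two territories of the other offset.

*Keys.* A *piece* is either a *block*, meaning $q$ sites in one region, or a *single*, meaning one site. A *key* of state $(s,o)$ consists of

- the $N$ markers of that state, and
- for each $h$, $k_{s,h}$ blocks and $d_{s,h}$ singles in territory $(o,h)$,

where any two pieces lie in regions more than $2q$ apart.

A territory has more than $(4q+1)(2Q+1)$ regions and holds at most $2Q$ pieces. So keys can be built greedily. In particular, we may prescribe a block and a single that are more than $2q$ apart. We may also keep all other pieces more than $2q$ away from two alternative positions of one piece.

*Checks.* A *check* is a set of sites that meets every key and is obtained from a window by deleting fewer than $2qM$ sites from each of its cells. A check contains a site of every region of its window. Let $\mathcal Y$ be the family of all checks.

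*Colours and patterns.* A colour is a pair $(u,\eta)$, where $u$ is a site and the *label* $\eta\in\mathbb Z_q^{\mathcal Y}$ satisfies $\eta_Y=0$ whenever $u\notin Y$. We write $[u,\eta]$ for its unit vector. A pattern is a sum of $q$ such vectors, repetitions allowed, such that

- the labels sum to zero, and
- the sites lie either all in one region, or one in each region of a link.

All loops are patterns.

For $v\in\mathbb Z^T$, let $\rho(v)_b$ be the sum of the components of $v$ whose sites lie in region $b$. Let $\chi(v)=\sum v_{(u,\eta)}\,\eta\in\mathbb Z_q^{\mathcal Y}$. Let $L_0$ be the lattice generated by the vectors $qe_b$ and the incidence vectors of the links.

**Lemma 1.** $L=\{v:\ \rho(v)\in L_0,\ \chi(v)=0\}$.

**Proof.** See Appendix B. □

We complete the colour system by setting

$$W=\{v:\ \rho(v)\in L_0,\ \chi(v)=\mathbf 1\}.$$

To obtain members of $W$, take a key $K$ of state $(s,o)$ and consider

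$$v=\sum_{u\in K}[u,\eta_u]-\sum_{u\text{ a single of }K}[u,\eta'_u].\tag{10}$$

Since $K$ meets every check, the labels can be chosen, one coordinate at a time, so that $\chi(v)=\mathbf 1$. We then call $v$ a *key vector*. One of the two labels at a given single may even be prescribed, because the other remains free.

All components of $\rho(v)$ are multiples of $q$. So $v\in W$, and

$$\|v\|_\lambda\le\lambda(MN+k_s)+d_s.\tag{11}$$

### 5.3. The minimum weight

Fix $\lambda=\lambda_r$. As $\theta\le1/2$, every non-zero component of a vector contributes at least $\theta$ to its weight. We say that $v$ *touches* a site if it has a non-zero component at that site.

**Lemma 2.** *If $v\in W$ touches a site in region $b$, then the regions within distance $q$ of $b$ contribute at least 1 to $\|v\|_\lambda$.*

**Proof.** Suppose first that $\rho(v)_b\equiv0\pmod q$. If $v$ has components of both signs in $b$, they contribute at least $\theta+(1-\theta)=1$. Otherwise they sum to a non-zero multiple of $q$, and contribute at least $q\theta=\lambda\ge1$.

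Now suppose that $\rho(v)_b\not\equiv0$. Modulo $q$, write $\rho(v)$ as a combination of links with multipliers $\zeta_j$. Some link $j$ containing $b$ has $\zeta_j\not\equiv0$, and its $q-2$ inner regions have value $\zeta_j$. Its last region and the following one have values $\zeta_j+\zeta_{j+1}$ and $\zeta_{j+1}$, which are not both zero. The same holds at the other end. So $v$ touches at least $q$ regions within distance $q$ of $b$, and these contribute at least $q\theta\ge1$. □

**Lemma 3.** *The minimum weight in $W$ is $\omega=\lambda(MN+k_r)+d_r$.*

**Proof.** The upper bound is (11). For the lower bound, put $g=(\lambda k_r+d_r)/N$. We must show that every $v\in W$ has weight at least $N(\lambda M+g)$.

Let $U$ be the set of sites touched by $v$. Since $\chi(v)=\mathbf 1$, the set $U$ meets every check. Call a cell *light* if it contains fewer than $2qM$ sites of $U$, and *heavy* otherwise.

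Let $V$ be a window whose cells are light. The set $V\setminus U$ is not a check, so it misses some key $K$. In other words, $K\cap V\subseteq U$. This has two consequences.

- Taking $V$ to be one light cell, we see that $U$ contains a marker in that cell. It cannot contain two, so the cell has a well-defined state.
- Taking $V$ to be two consecutive light cells $h$ and $h+1$, we see that they have the same state $(s,o)$. Moreover, $U$ contains $k_{s,h}$ blocks and $d_{s,h}$ singles in territory $(o,h)$, spaced as in a key.

Each marker so found contributes at least $\lambda M$ to the weight, and each block at least $\lambda$. By Lemma 2, the regions within distance $q$ of each single contribute at least 1. The spacing rules ensure that nothing is counted twice, and that everything counted for a territory lies between its two markers.

If all cells are light, they share one state, and the weight is at least $N\lambda M+\lambda k_s+d_s$. By (9), this is at least $N(\lambda M+g)$.

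Otherwise, the light cells form maximal runs, and there are at most as many runs as heavy cells. A run of $l$ cells contains $l$ markers and the $l-1$ territories between them. By (9) and the choice of the $k_{s,h}$ and $d_{s,h}$, it contributes at least

$$l\lambda M+(l-1)g-\lambda-1=l(\lambda M+g)-(g+\lambda+1).$$

Since $g\le(\lambda+1)Q\le2\lambda Q$, we have $\lambda M\ge2g+\lambda+1$. So a heavy cell contributes at least

$$2qM\theta=2\lambda M\ge(\lambda M+g)+(g+\lambda+1).$$

Adding over the runs and the heavy cells gives the result. □

By (9) and (11), every key vector with $s\in\{r-1,r\}$ is a leader. No two of its terms in (10) cancel, since its weight would then be less than $\omega$.

### 5.4. Rigidity

**Lemma 4.** *The colour system is rigid at $\lambda_r$, for $r=1,\dots,R$.*

**Proof.** Suppose that $\mu^+,\mu^-\in\mathbb R^T$ satisfy $\mu^+\cdot v^++\mu^-\cdot v^-=0$ for all leaders. We show that both vectors vanish.

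First we show that they do not depend on labels. Fix a colour $(u,\eta)$, a sign, and a check $Y$ containing $u$. Choose an offset $o$ such that $u$ lies in a territory of that offset. The window of $Y$ has more than $4q+1$ regions in territories of offset $o$. So one of them is more than $2q$ away from the region of $u$, and it contains a site $u'\in Y$.

Take a key of state $(r,o)$ in which $u$ is a single and $u'$ lies in a block. Take a corresponding key vector in which the term at $u$ with the chosen sign has label $\eta$.

Consider this term, the other term at $u$, and the term at $u'$. For any $i,j\in\mathbb Z_q$, we can alter their labels in coordinate $Y$ so that their contributions to $\chi_Y$ change by $i$, $j$ and $-i-j$. The result is again a key vector. Let $\varphi_1(i)$, $\varphi_2(j)$ and $\varphi_3(-i-j)$ be the relevant components of $\mu^+$ or $\mu^-$. Their sum does not depend on $i$ or $j$. Summing over $j$ shows that $\varphi_1$ is constant. As $Y$, $\eta$ and the sign were arbitrary, $\mu^+$ and $\mu^-$ depend only on the site.

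Next, compare keys that differ in only one piece.

- Replacing one site of a block by another site in its region shows that $\mu^+$ is constant on each region.
- Moving a block shows that $\mu^+$ is constant on each territory.
- Moving a single shows that $\mu^++\mu^-$ is constant on each territory.

The territories overlap all around the cycle, so $\mu^+$ and $\mu^-$ are constant. Treating them as scalars, we have

$$q\mu^+(MN+k_s)+(\mu^++\mu^-)\,d_s=0\qquad(s=r-1,r).$$

The two points $(MN+k_s,d_s)$ are distinct and lie on the line $\lambda_rk+d=\omega$, which avoids the origin. They are therefore linearly independent, and $\mu^+=\mu^-=0$. □

### 5.5. Completing the proofs

**Proof of Theorem 2.** The linear map $[u,\eta]\mapsto-[u,-\eta]$ negates $\rho$ and preserves $\chi$. So it maps $W$ onto itself. Up to a permutation of the colours, it exchanges positive and negative parts. Hence the system is rigid at $\lambda$ if and only if it is rigid at $q-\lambda$, with the same minimum weight.

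Replace each given slope $\lambda>q/2$ by $q-\lambda$, remove repetitions, and carry out the construction with $\max\{N,3\}$ in place of $N$. By Lemma 4, the system is rigid at all the given slopes, and Theorem 1 applies.

It remains to bound the size. Here "bounded" means bounded in terms of $q$ and $R$. A window has a bounded number of sites, and each site lies in three windows. So each site lies in a bounded number of checks and carries a bounded number of colours, whence $|T|=O(N)$. The sites of a pattern lie within distance $q$ of each other, so $D$ is bounded and $|\mathcal A|=O(N)$.

Using loops, we can choose $p\in-W$ with $2qD\le p_t<2qD+q$ for all $t$. Then there are $O(N)$ clients, and each pattern gives a bounded number of facilities. □

**Proof of Corollary 1.** Necessity is Proposition 1. For $q=2$, the 3-cycle inequality shows sufficiency.

For $q\ge3$, use the system above with one slope and $N=\max\{\alpha,3\}$. By (8),

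$$\gamma=(q\alpha-\beta)\,|p|/q-\alpha\omega.$$

The number $|p|/q$ is an integer. By adding loops to $p$, we can make it any integer above a threshold that is $O(\alpha)$. Raising $z$ by one raises $\omega$ by one, and $\alpha$ is coprime to $q\alpha-\beta$. So, as $z$ runs from 0 to $q\alpha-\beta-1$, the positive integer $\alpha\omega$ runs through all residues modulo $q\alpha-\beta$. Every $\gamma$ above a threshold that is $O(\alpha^2)$ is therefore attained. □

**Proof of Corollary 2.** Proposition 1 gives $\alpha\le\nu$, and also $\beta\le2\alpha$ when the degrees equal three. This yields the upper bounds. Theorem 2, with $q=3$ and $R=1$, shows that every fraction in $[1,2]$ with denominator at most $(\nu-1)/C$ occurs. This yields the lower bounds. □

## 6. Conclusion

We have determined the slopes of the non-trivial homogeneous facets for every bound on the facility degrees. From degree three onwards, every rational in the admissible interval occurs, and one graph can support arbitrarily many such facets.

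These results are structural, and we make no computational claims. The constant in Theorem 2 is enormous, and it would be useful to know the smallest polytope that has a homogeneous facet of fractional slope. Our graphs also support facets other than the requested ones, since slope $\lambda$ is accompanied by slope $q-\lambda$. We have not determined which finite sets are the *complete* set of facet slopes of a graph. Finally, for given $\alpha$ and $\beta$, it remains to decide which small values of $\gamma$ occur.

## Appendix A. Proof of Theorem 1

We identify each facility in $I'$ with its set of $q$ neighbours. Permuting the clients of one colour gives an automorphism of $G(p)$. Note that $D\ge q$, so each colour has at least $2q^2$ clients.

*Validity.* For $S\subseteq I'$, let $v$ be the sum of the patterns of its members, minus $p$. Then $v\in W$, and

$$q|S|=|p|+|v^+|-|v^-|,\qquad|J(S)|\le|p|-|v^-|.$$

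Hence

$$|J(S)|-\lambda|S|\le(1-\theta)|p|-\|v\|_\lambda\le(1-\theta)|p|-\omega.\tag{12}$$

This proves that (8) is valid.

Call $S$ *tight* if equality holds throughout (12). A non-empty tight set yields roots as follows. Open $S$ and any facilities outside $I'$. Assign each client in $J(S)$ to an adjacent member of $S$, and assign the other clients to any open facilities. Moving a client of $J(S)$ to a facility outside $I'$ gives a solution that is not a root, so the face is proper.

*Constructing tight sets.* Let $v$ be a leader. We have $|v_t|<q$ for all $t$, since otherwise adding or subtracting a loop would reduce the weight. A *plan* for $v$ is a list of patterns with sum $p+v$.

Any list of at most $q$ patterns extends to a plan. Indeed, subtracting the list from $p+v$ leaves a vector of $L$ whose components are at least $2qD-q-q^2\ge(q-1)D$. Write this vector as an integer combination of patterns. Since $q$ times any pattern is a sum of loops, we may assume that the multipliers of the non-loops lie in $\{0,\dots,q-1\}$. The multipliers of the loops are then non-negative.

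Every plan can be realised by a tight set. Go through the list, and choose for each pattern a facility that covers as many new clients as possible in each colour. This leaves exactly $v_t^-$ clients of colour $t$ uncovered. The chosen facilities are distinct, since otherwise (12) would be violated, and so they form a tight set.

In this procedure, the first facility can be prescribed. The first two can be prescribed if they share exactly one client and its colour $t$ has $v_t>0$. By rigidity, for every $t$ there is a leader with $v_t>0$ and a leader with $v_t<0$.

*The facet property.* Let $\sum\pi_{ij}x_{ij}=\sum\sigma_iy_i+\tau$ be satisfied by all roots. Fix $i_0\in I\setminus I'$. Using (2), we may assume that $\pi_{i_0j}=0$ for all $j$. Opening an unused facility outside $I'$ shows that $\sigma_i=0$ for $i\notin I'$.

Let $(i,j)$ be a non-edge. There is a tight set that leaves $j$ uncovered and, if $i\in I'$, contains $i$. This is clear when $j\notin J'$. When $j$ has colour $t$, use a leader with $v_t<0$, and if necessary exchange $j$ with an uncovered client of that colour. Moving $j$ between $i$ and $i_0$ then shows that $\pi_{ij}=0$.

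Let $j$ have colour $t$, and let $F,F'\in I'$ satisfy $F\cap F'=\{j\}$. A leader with $v_t>0$ gives a tight set containing both, so $\pi_{Fj}=\pi_{F'j}$. Given any two facilities containing $j$, some facility with a loop pattern meets each of them in $j$ alone. Thus $\pi_{Fj}$ has the same value $\pi_j$ for all $F\ni j$. Every tight set $S$ now satisfies

$$\sum_{j\in J(S)}\pi_j=\sum_{F\in S}\sigma_F+\tau.\tag{13}$$

Let $F^*$ arise from $F$ by replacing $j$ with a client $j^*\notin F$ of the same colour $t$. Using a leader with $v_t>0$, take a tight set that contains $F$, covers $j$ twice, and covers all clients of colour $t$. Replacing $F$ by $F^*$ leaves $J(S)$ unchanged. So the new set is tight and has the same size, and $\sigma_F=\sigma_{F^*}$. By repeated replacements, $\sigma_F$ depends only on the pattern of $F$. We write $\sigma_a$ for its value on pattern $a$.

Let $j$ and $j^*$ both have colour $t$. A leader with $v_t<0$ gives, by symmetry, a tight set that covers $j$ but not $j^*$. Exchanging the two clients shows that $\pi_j=\pi_{j^*}$. So we may regard $\pi$ as a vector in $\mathbb R^T$.

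Take a plan containing $q$ copies of a pattern $a$. Replacing them by $a_t$ copies of the loop $qe_t$, for each $t$, gives another plan for the same leader. By (13), $\sigma_a=\mu\cdot a$, where $\mu_t=\sigma_{qe_t}/q$. So (13) becomes

$$\pi\cdot(p-v^-)=\mu\cdot(p+v)+\tau.$$

Hence $\mu\cdot v^++(\pi-\mu)\cdot v^-$ has the same value for all leaders. Rigidity implies $\omega>0$, so we may write this value as $\xi\omega$. Then every leader satisfies

$$(\mu-\xi\theta\mathbf 1)\cdot v^++\big(\pi-\mu-\xi(1-\theta)\mathbf 1\big)\cdot v^-=0.$$

By rigidity, $\pi=\xi\mathbf 1$ and $\sigma_a=\xi\lambda$ for all $a$. The equation is therefore a multiple of (8) taken at equality, and (8) defines a facet.

The facet is non-trivial, because more than one $y$ variable appears in (8). Finally, suppose that $G(p)$ were disconnected. Each root would then maximise $x(E)-\lambda y(I')$ separately on each component. This would give an equation involving the $y$ variables of only one component, contrary to what we have just shown. □

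## Appendix B. Proof of Lemma 1

Every pattern satisfies the two conditions, so one inclusion is clear. For the other, we work modulo $L$ and put $\delta(u,\eta)=[u,\eta]-[u,0]$.

Comparing the patterns $q[u,0]$ and $[u,\eta]+[u,\eta']+[u,-\eta-\eta']+(q-3)[u,0]$ gives

$$\delta(u,\eta)+\delta(u,\eta')+\delta(u,-\eta-\eta')\equiv0.$$

Setting $\eta'=0$ shows that $\delta(u,-\eta)\equiv-\delta(u,\eta)$. It follows that $\delta(u,\cdot)$ is additive modulo $L$.

Let $u$ and $u'$ be sites of a check $Y$ that lie in the same region or in consecutive regions. Then $[u,e_Y]+[u',-e_Y]$ can be completed to a pattern by $q-2$ colours with zero label. Subtracting the same pattern with all labels set to zero gives $\delta(u,e_Y)\equiv\delta(u',e_Y)$. As $Y$ meets every region of its window, the class $\delta_Y$ of $\delta(u,e_Y)$ is the same for all $u\in Y$. By additivity, $q\delta_Y\equiv0$.

Now suppose that $\rho(v)\in L_0$ and $\chi(v)=0$. Let $v_0$ be obtained from $v$ by setting all labels to zero. Then

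$$v\equiv v_0+\sum_{Y\in\mathcal Y}\chi(v)_Y\,\delta_Y\equiv v_0.$$

If $u$ and $u'$ lie in one region, the patterns $q[u,0]$ and $(q-1)[u,0]+[u',0]$ show that $[u,0]\equiv[u',0]$. So the class of $v_0$ depends only on $\rho(v_0)=\rho(v)$. Every generator of $L_0$ is the image under $\rho$ of a pattern with zero labels. Hence $v_0\in L$, and so $v\in L$. □
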